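# Optimally conditioned multiple weights for locally linear embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang stabilized locally linear embedding (LLE) by using several nearly optimal weight vectors in each neighborhood. Their bound on the condition number of the weight matrix is quadratic in the norm of the LLE weights. This paper determines the best possible conditioning. For every neighborhood, every number $s\ge2$ of weight vectors up to the number of neighbors, and every tolerance above the least residual, we give a closed formula for the smallest condition number compatible with that root-mean-square residual. If each weight vector must meet the tolerance separately, the formula holds up to the factor $(\sqrt s+1)/\sqrt{s-1}$, which is best possible. A linear bound in place of the quadratic one follows. An example shows that no choice of parameters in the earlier construction achieves the linear order. We also compare the new weights with local tangent space alignment (LTSA), and bound their embedding cost for small, noise-free, nondegenerate neighborhoods of a $C^3$ isometric manifold.

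*Keywords:* Manifold learning; Weight vector; Condition number; Rank-one modification

## 1. Introduction

Manifold learning seeks low-dimensional coordinates for data lying near a manifold. Locally linear embedding (LLE) [9,10] and local tangent space alignment (LTSA) [14] describe each neighborhood by linear relations, and then compute coordinates that respect these relations as well as possible. LLE uses one relation per point, given by a vector of reconstruction weights. This vector is sensitive to noise [3] and to regularization [12].

Zhang and Wang [13] proposed to use several weight vectors at each point, and Wang and Zhang [11] developed this idea into the algorithm NEML. Their main result is that a neighborhood has $s$ nearly optimal weight vectors whose matrix satisfies an explicit condition number bound [11, Theorem 3.1]. With $k$ neighbors and regularized LLE weights $w(\gamma)$, the bound grows like $k\|w(\gamma)\|^2$.

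Other variants change the local problem. Goldberg and Ritov [3] compute one weight vector from a low-rank approximation of the neighborhood. Lin and Chen [7] use orthonormal zero-sum relations among tangential components. We know of no improvement of the bound in [11], and of no lower bound.

The purpose of this paper is to find the best possible trade-off between residual and conditioning. Let $G$ be the matrix of differences between a point's neighbors and the point. For a tolerance $\varepsilon$ above the least residual, the matrix $G^TG-\varepsilon^2\mathbf 1\mathbf 1^T$ has eigenvalues $\nu_1<0\le\nu_2\le\cdots\le\nu_k$. For $2\le s\le k$, we prove that the smallest condition number of $s$ weight vectors with root-mean-square residual at most $\varepsilon$ is exactly

$$\kappa=\max\left\{1,\ \sqrt{\frac{\nu_2+\cdots+\nu_s}{-\nu_1}}\right\}.\tag{1.1}$$

If every residual must be at most $\varepsilon$, as in [11], the optimum lies between $\kappa$ and $c_s\kappa$, where

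$$c_s=\frac{\sqrt s+1}{\sqrt{s-1}}.\tag{1.2}$$

This constant is sharp for every $s$. It is at most $1+\sqrt2$ and tends to $1$ as $s$ grows. As a consequence, the residual bounds of [11] can be met with a condition number that grows like $\sqrt s\,\|w(\gamma)\|$.

Two known ideas enter the proofs. Passing from a ratio of traces to the eigenvalues of a difference of matrices is standard in trace ratio optimization over orthonormal matrices [8]. Equalizing a diagonal one vector at a time is used by Fillmore [2] and, for two matrices, by Damm and Faßbender [1]. Our rotations must also fix the vector of ones, a restricted Schur–Horn problem considered by Kania [6]. Exact equalization can then fail, and we obtain the sharp constant (1.2) by adding a small affine correction.

Section 2 recalls the construction of [11] and relates regularization to the eigenvalues $\nu_j$. Section 3 contains the main theorem, and Section 4 the resulting algorithm. Isometric manifolds are treated in Section 5 and LTSA in Section 6. Section 7 gives two examples. The longer proofs are in the Appendix.

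## 2. Regularized local reconstruction weights

Fix a point $x_i\in\mathbb R^m$ with $k$ neighbors $x_j$, $j\in J_i$. Put $G=[\dots,x_j-x_i,\dots]_{j\in J_i}$ and $A=G^TG$, and let $\sigma_1^2\ge\cdots\ge\sigma_k^2$ be the eigenvalues of $A$, with $\sigma_j\ge0$. Throughout, $2\le s\le k$, $r=k-s$, and $\|\cdot\|$ is the 2-norm.

A *weight vector* is a vector $w\in\mathbb R^k$ with $\mathbf 1_k^Tw=1$. Its *residual* is $\|Gw\|$, and $\rho$ denotes the least residual. A *weight matrix* $W=[w^{(1)},\dots,w^{(s)}]$ consists of $s$ linearly independent weight vectors. We write

$$\operatorname{res}_2(W)=\frac{\|GW\|_F}{\sqrt s},\qquad \operatorname{res}_\infty(W)=\max_\ell\|Gw^{(\ell)}\|,\qquad \operatorname{cond}(W)=\frac{\sigma_{\max}(W)}{\sigma_{\min}(W)}.$$

For $t\ge0$ define

$$\varphi(t)=\min_{\mathbf 1_k^Tw=1}\left(\|Gw\|^2+t\|w\|^2\right).\tag{2.1}$$

If $t>0$, then $\varphi(t)=1/\mathbf 1_k^T(A+tI)^{-1}\mathbf 1_k$. The LLE weight vector $w(\gamma)$ is the minimizer for $t=\gamma\|G\|_F^2$.

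The construction of Wang and Zhang is as follows. Let $V_0$ consist of right singular vectors of $G$ for $\sigma_{r+1},\dots,\sigma_k$. Let $\alpha=\|V_0^T\mathbf 1_k\|/\sqrt s$, and let $H_0$ be orthogonal with $\mathbf 1_k^TV_0H_0=\alpha\mathbf 1_s^T$. For a parameter $\lambda$ they take

$$W=pV_0H_0+q\,w(\gamma)\mathbf 1_s^T,\qquad p=1+\frac{\lambda(1-\alpha)}{\alpha},\quad q=(1-\lambda)(1-\alpha).\tag{2.2}$$

We assume that $p$ is defined and nonzero. The triangle inequality and [11, Theorem 3.1] give

$$\operatorname{res}_\infty(W)\le\varepsilon_\lambda:=|q|\,\|Gw(\gamma)\|+|p|\sigma_{r+1},\qquad \operatorname{cond}(W)\le\frac{\big(\max(|p|,1)+|q|\sqrt k\,\|w(\gamma)\|\big)^2}{|p|}.\tag{2.3}$$

We work instead with the matrix

$$M=A-\varepsilon^2\mathbf 1_k\mathbf 1_k^T,$$

whose eigenvalues are $\nu_1\le\cdots\le\nu_k$. A weight vector has residual at most $\varepsilon$ exactly when $w^TMw\le0$.

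Every weight vector has $\|w\|^2\ge1/k$, so $\varphi(t')\ge\varphi(t)+(t'-t)/k$ for $t'>t$. As a minimum of affine functions, $\varphi$ is concave and upper semicontinuous. It is therefore a continuous increasing bijection from $[0,\infty)$ onto $[\rho^2,\infty)$.

**Lemma 2.1.** *Let $\varepsilon\ge\rho$ and $\varphi(t)=\varepsilon^2$. Then $\nu_1=-t$, and every minimizer in (2.1) is an eigenvector of $M$ for $\nu_1$. Moreover,*

$$\sigma_{k-j+2}^2\le\nu_j\le\sigma_{k-j+1}^2,\qquad j=2,\dots,k.$$

**Proof.** We have $y^T(M+tI)y\ge0$ for all $y$. This is clear if $\mathbf 1_k^Ty=0$, and otherwise follows from (2.1) applied to $y/\mathbf 1_k^Ty$. A minimizer gives equality, so it is a null vector of $M+tI$. The last assertion is eigenvalue interlacing for a rank-one modification [5]. □

Thus $\nu_1<0$ if and only if $\varepsilon>\rho$. We also obtain

$$\eta_-\le\nu_2+\cdots+\nu_s\le\eta_+,\qquad\text{where }\ \eta_-=\sum_{j=r+2}^{k}\sigma_j^2,\quad \eta_+=\sum_{j=r+1}^{k-1}\sigma_j^2.\tag{2.4}$$

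## 3. Optimally conditioned weight vectors

Let $\varepsilon\ge\rho$. Choose orthonormal eigenvectors $u_1,\dots,u_s$ of $M$ for $\nu_1,\dots,\nu_s$, with $u_1$ a normalized minimizer from Lemma 2.1. For $K\ge1$ put

$$Y=[Ku_1,u_2,\dots,u_s],\qquad v=Y^T\mathbf 1_k,\qquad \beta=\sqrt s/\|v\|.$$

Here $v\ne0$ because $\mathbf 1_k^Tu_1\ne0$. Let $H$ be an orthogonal matrix with $H^Tv=\beta^{-1}\mathbf 1_s$, for example a Householder matrix, and define

$$W(\varepsilon,K)=\beta YH.\tag{3.1}$$

This is a weight matrix with condition number $K$, and

$$\|GW\|_F^2-s\varepsilon^2=\operatorname{trace}(W^TMW)=\beta^2\left(K^2\nu_1+\nu_2+\cdots+\nu_s\right).\tag{3.2}$$

The main theorem shows that this construction is optimal. It also covers the scaled condition number $\operatorname{cond}^*(W)=\inf_D\operatorname{cond}(WD)$, where $D$ runs over the nonsingular diagonal matrices. This number measures linear independence without regard to the lengths of the columns.

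**Theorem 3.1.** *Let $G\in\mathbb R^{m\times k}$, $2\le s\le k$ and $\varepsilon>\rho$. Let $\kappa$ and $c_s$ be given by (1.1) and (1.2).*

1. *The minimum of $\operatorname{cond}(W)$ over all weight matrices with $\operatorname{res}_2(W)\le\varepsilon$ is $\kappa$. It is attained by $W(\varepsilon,\kappa)$.*
2. *Every weight matrix with $\operatorname{res}_\infty(W)\le\varepsilon$ has $\operatorname{cond}(W)\ge\kappa$, and one of them has $\operatorname{cond}(W)\le c_s\kappa$. For every pair $(s,k)$, $c_s$ is the smallest constant for which this holds for all $G$ and $\varepsilon>\rho$.*
3. *The minimum of $\operatorname{cond}^*(W)$ over all weight matrices with $\operatorname{res}_\infty(W)\le\varepsilon$ is $\kappa$. In particular, $s$ mutually orthogonal weight vectors with residuals at most $\varepsilon$ exist if and only if $\nu_1+\cdots+\nu_s\le0$.*

The difficulty in part (2) is to control each residual while keeping all column sums equal to one. The next lemma does this. Both results are proved in the Appendix.

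**Lemma 3.2.** *Let $W$ be a weight matrix.*

1. *There is an orthogonal $O$ with $\mathbf 1_s^TO=\mathbf 1_s^T$ and $\operatorname{res}_\infty(WO)\le\sqrt{s/(s-1)}\,\operatorname{res}_2(W)$.*
2. *There is a nonsingular $Z$ with $\mathbf 1_s^TZ=\mathbf 1_s^T$, $\operatorname{cond}(Z)\le c_s$ and $\operatorname{res}_\infty(WZ)\le\operatorname{res}_2(W)$.*

One can also prescribe the condition number. The best residual is then governed by the regularized LLE problem, with a parameter determined by the small singular values.

**Theorem 3.3.** *For $K\ge1$, let $R(K)$ be the infimum of $\operatorname{res}_2(W)$ over weight matrices with $\operatorname{cond}(W)\le K$. Then*

$$\varphi(\eta_-/K^2)\le R(K)^2\le\varphi(\eta_+/K^2).\tag{3.3}$$

*Moreover, there is a weight matrix $W$ with $\operatorname{cond}(W)\le c_sK$ such that, for every weight vector $w$,*

$$\operatorname{res}_\infty(W)^2\le\|Gw\|^2+\frac{\eta_+}{K^2}\|w\|^2.\tag{3.4}$$

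**Proof.** Take $\varepsilon^2=\varphi(\eta_+/K^2)$. Then $K^2\nu_1=-\eta_+$, so (2.4) and (3.2) give $\operatorname{res}_2(W(\varepsilon,K))\le\varepsilon$. This proves the upper bound in (3.3). Lemma 3.2(2) and (2.1) then give (3.4).

Conversely, let $\operatorname{cond}(W)\le K$ and take any $\varepsilon>\operatorname{res}_2(W)$. Then $\varepsilon>\rho$, and Theorem 3.1(1) gives $\kappa\le K$. Hence $-\nu_1\ge\eta_-/K^2$, and $\varepsilon^2=\varphi(-\nu_1)\ge\varphi(\eta_-/K^2)$. □

We can now compare directly with (2.3).

**Corollary 3.4.**

1. *For every weight vector $w$ there is a weight matrix with*
$$\operatorname{res}_\infty(W)\le\sqrt{\|Gw\|^2+\sigma_{r+1}^2},\qquad \operatorname{cond}(W)\le\max\left\{c_s,\ (\sqrt s+1)\|w\|\right\}.$$
2. *For all $\gamma$ and $\lambda$ in (2.2) there is a weight matrix with*
$$\operatorname{res}_\infty(W)\le\varepsilon_\lambda,\qquad \operatorname{cond}(W)\le c_s\,\frac{|p|+|q|\sqrt s\,\|w(\gamma)\|}{|p|}.$$

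**Proof.** Write $\sigma=\sigma_{r+1}$, so that $\eta_+\le(s-1)\sigma^2$. For (1), use (3.4) with $K=\max\{1,\sqrt{s-1}\,\|w\|\}$.

For (2), let $K=1+|q|\sqrt s\,\|w(\gamma)\|/|p|$, and let $w$ be the mean of the columns of (2.2). Then $\|w\|\le|p|K/\sqrt s$ and $\|Gw\|\le|q|\|Gw(\gamma)\|+|p|\sigma/\sqrt s$. The right side of (3.4) is thus at most

$$\left(|q|\|Gw(\gamma)\|+\frac{|p|\sigma}{\sqrt s}\right)^2+\frac{s-1}{s}p^2\sigma^2\le\varepsilon_\lambda^2.\qquad\square$$

Part (2) keeps the residual bound in (2.3). It replaces one of the two factors $\max(|p|,1)+|q|\sqrt k\|w(\gamma)\|$ by $c_s$, and replaces $k$ by $s$ in the other. The new bound is therefore smaller whenever that factor exceeds $c_s$. Section 7 shows that linear growth is necessary, and that quadratic growth really occurs for (2.2).

## 4. Embedding with optimally conditioned weights

List $x_i$ first in its neighborhood, and let $S_i$ be the $N\times(k_i+1)$ matrix that selects this neighborhood from the $N$ data points. For a weight matrix $W_i$ put

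$$\tilde W_i=\Gamma W_i,\qquad \Gamma=\begin{bmatrix}-\mathbf 1_{k_i}^T\\ I\end{bmatrix}.$$

The NEML cost of an embedding $T\in\mathbb R^{d\times N}$ is

$$E(T)=\sum_i\|TS_i\tilde W_i\|_F^2=\operatorname{trace}(T\Phi T^T),\qquad \Phi=\sum_iS_i\tilde W_i\tilde W_i^TS_i^T.\tag{4.1}$$

The matrix $\Phi$ depends on $W_i$ only through $W_iW_i^T$. A rotation as in Lemma 3.2(1) can change $\operatorname{res}_\infty$, but it changes neither $\Phi$ nor $\operatorname{res}_2$. So $\operatorname{res}_2$ is the natural measure for the embedding, and it is the one for which (3.1) is exactly optimal. We keep the global step of NEML and replace its weights.

**Algorithm.** The input consists of the data, the neighbor sets, the dimension $d$, and numbers $2\le s_i\le k_i-d$.

1. For each $i$:
   - 1.1. Form $A=G_i^TG_i$.
   - 1.2. Either prescribe $\varepsilon>\rho$ and set $K=\kappa$, or prescribe $K\ge1$ and set $\varepsilon^2=\varphi(\eta_+/K^2)$.
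   - 1.3. Set $W_i=W(\varepsilon,K)$ by (3.1).
2. Form $\Phi$ by (4.1).
3. Take as rows of $T$ orthonormal eigenvectors for the $d$ smallest eigenvalues of $\Phi$ on $\mathbf 1_N^\perp$.

Both choices in Step 1.2 give $\operatorname{res}_2(W_i)\le\varepsilon$ and $\operatorname{cond}(W_i)=K$. With $K=1$ the weights are orthogonal and of equal length, and no parameter corresponding to $\gamma$ or $\lambda$ remains. Steps 1.2 and 1.3 need at most two symmetric eigendecompositions of order $k_i$. Their cost is $O(k_i^3)$, as in [11].

## 5. An analysis for isometric manifolds

Let $\Omega\subset\mathbb R^d$ be open, and let $f:\Omega\to\mathbb R^m$ be a $C^3$ map whose Jacobian has orthonormal columns everywhere. Assume that its second and third derivatives are bounded in norm by $\Lambda$, and that $x_j=f(\tau_j)$ without noise.

For a fixed neighborhood, put $F=[\dots,\tau_j-\tau_i,\dots]_{j\in J_i}$ and $F_c=F(I-\mathbf 1_k\mathbf 1_k^T/k)$. Assume that the segments from $\tau_i$ to its neighbors lie in $\Omega$, and that for some $h,c_0>0$,

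$$k\ge d+2,\qquad \max_{j\in J_i}\|\tau_j-\tau_i\|\le h,\qquad \sigma_d(F_c)\ge c_0\sqrt k\,h.\tag{5.1}$$

The neighbors need not surround $\tau_i$, so points near the boundary are allowed.

**Theorem 5.1.** *There are $h_0,C>0$, depending only on $d$, $c_0$ and $\Lambda$, with the following property. Under the above assumptions, let $h\le h_0$, $s=k-d$, $\varepsilon^2=\varphi(\eta_+)$ and $W=W(\varepsilon,1)$. Then $W^TW=\beta^2I$ with $\sqrt{2/(d+2)}\le\beta\le C$, and*

$$\operatorname{res}_2(W)\le Ch^2,\qquad \|FW\|_F^2\le Csh^6.$$

The proof is in the Appendix. If all neighborhoods satisfy these assumptions, with radii $h_i\le h_0$, the true coordinates $T^*=[\tau_1,\dots,\tau_N]$ have cost

$$E(T^*)\le C\sum_is_ih_i^6.$$

The corresponding estimate [11, (5.3)] is in terms of $\sigma_{d+1}^2(G_i)$, which on a curved manifold is in general of fourth order in $h_i$. A bound of that order for a single weight vector and conformal maps is given in [3]. Like these results, ours bounds the cost only. Recovery of $T^*$ also needs a spectral gap for $\Phi$, which we do not study.

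## 6. Relation to LTSA

Let $s=k-d\ge2$, and let $\bar X$ be the centered matrix of $x_i$ and its neighbors, so that $\bar X\Gamma=G$. Assume $\sigma_d(\bar X)>0$, and let $V$ consist of $d$ leading right singular vectors of $\bar X$. The local relations used by LTSA form the $s$-dimensional space $\mathcal L=\operatorname{span}[\mathbf 1_{k+1},V]^\perp$.

Let $\operatorname{dist}(\tilde W,\mathcal L)$ be the sine of the largest angle between $\operatorname{span}(\tilde W)$ and $\mathcal L$ [4]. The bound in [11, Theorem 6.1] is proportional to $\|GW\|/\sigma_d(\bar X)$, and so is of first order in the residual. For the weights (3.1) there is a second-order bound, proved in the Appendix.

**Theorem 6.1.** *Let $t\ge0$, $\varepsilon^2=\varphi(t)$, $K\ge1$ and $W=W(\varepsilon,K)$. Then*

$$\operatorname{dist}(\tilde W,\mathcal L)\le\frac{\max\{\varepsilon^2,\ t,\ \sigma_{d+1}^2(G)\}}{\sigma_d^2(\bar X)}.$$

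For the second choice in Step 1.2, the numerator is at most $\max\{\varepsilon^2,\eta_+\}$.

## 7. Examples

Both examples are analytic. We report no numerical experiments.

### 7.1. Linear growth is necessary

Let $k>s$ and $b\ge1$. Choose an orthogonal matrix $Q=[q_1,\dots,q_k]$ with $\mathbf 1_k^Tq_1=1/b$ and $\mathbf 1_k^Tq_j=0$ for $2\le j\le s$. For $L\ge1$ let

$$G=\operatorname{diag}(0,I_{s-1},LI_r)\,Q^T.$$

The weight vector $w=bq_1$ has norm $b$ and residual zero, and $\sigma_{r+1}=1$. The tolerance in Corollary 3.4(1) is therefore $\varepsilon=1$.

As $L\to\infty$, the $s$ smallest eigenvalues of $M$ tend to those of its compression to $\operatorname{span}(q_1,\dots,q_s)$, namely $-b^{-2},1,\dots,1$. Hence $\kappa\to\sqrt{s-1}\,\|w\|$. Since $b$ can be arbitrarily large, the coefficient $\sqrt s+1$ in Corollary 3.4(1) cannot be lowered below $\sqrt{s-1}$.

### 7.2. A quadratic loss for all earlier parameters

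Let $k=4$, $s=3$, $\varepsilon=1/2$ and $0<\delta\le1/2$. Let $h_0=\mathbf 1_4,h_1,h_2,h_3$ be orthogonal vectors with entries $\pm1$, and put

$$G=[\delta^{-1}h_3,\ h_0-\delta h_1,\ h_2]^T.$$

For small $\delta$ this is a nearly one-dimensional neighborhood. A weight vector has the form $w=(h_0+xh_1+yh_2+zh_3)/4$, and then $Gw=(z/\delta,\,1-\delta x,\,y)^T$. A weight matrix has the same condition number as the matrix $B$ with columns $(1,x_\ell,y_\ell,z_\ell)^T$.

The three points $(x,y,z)=(\frac1{2\delta},0,0)$, $(\frac3{2\delta},0,0)$, $(\frac1\delta,\frac12,0)$ all have residual $1/2$. The nonzero rows of their matrix $B$ form $\operatorname{diag}(1,\delta^{-1},1)B_0$, where $\|B_0\|_F^2=27/4$ and $\|B_0^{-1}\|_F^2=21/2$. So the tolerance can be met with

$$\operatorname{cond}(W)<9/\delta.$$

Now let $W$ have the form (2.2), for any $\lambda$ and $\gamma$, and suppose $\operatorname{res}_2(W)\le1/2$. Then $\sum_\ell(y_\ell^2+z_\ell^2/\delta^2)\le3/4$, and the mean $\bar x$ of the $x_\ell$ is at least $1/(2\delta)$.

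The columns of (2.2) form an equilateral triangle. The centered scatter matrix of the points $(x_\ell,y_\ell,z_\ell)$ is therefore $\theta$ times the orthogonal projector onto a plane. This plane contains a unit vector with zero $x$-component. Consequently

$$\sum_\ell(x_\ell-\bar x)^2\le\theta\le\sum_\ell(y_\ell^2+z_\ell^2)\le\frac34.$$

Replace the first row of $B$ by $(x_\ell/\bar x)_\ell$ and the last row by zero. The result has rank at most two, and its squared Frobenius distance from $B$ is at most $3\delta^2+3\delta^2/4$. Thus $\sigma_{\min}(B)\le\sqrt{15}\,\delta/2$, while $\sigma_{\max}(B)\ge\sqrt3\,\bar x\ge\sqrt3/(2\delta)$. It follows that

$$\operatorname{cond}(W)\ge\frac1{\sqrt5\,\delta^2}.$$

No tuning or sharper analysis of (2.2) can therefore reach the optimal order.

## Appendix

We use three standard facts.

- **(F1)** If $P$ is an orthogonal projector of rank $s$, then $\operatorname{trace}(MP)\ge\nu_1+\cdots+\nu_s$ (Ky Fan; see [5]).
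- **(F2)** Every real symmetric matrix is orthogonally similar to one with constant diagonal [2], [1, Corollary 3].
- **(F3)** If $B$ is nonsingular with $\operatorname{cond}(B)=c$, and $x\perp y$, then $|(Bx)^TBy|\le\frac{c^2-1}{c^2+1}\|Bx\|\|By\|$ (Wielandt; see [5]).

**Lemma A.1.** *Let $g$ be a quadratic form on a Euclidean space of dimension $n\ge2$. Let $\|b\|^2=n$ and $\Sigma=\{o:\|o\|=1,\ b^To=1\}$. Suppose that $g\ge\mu$ on $\Sigma$ and $\operatorname{trace}g\le(n-1)\theta+\mu$. Then $\Sigma$ contains an orthonormal basis on which $g\le\theta$.*

**Proof.** An isometry taking $\mathbf 1_n$ to $b$ takes the standard basis to an orthonormal basis contained in $\Sigma$. The values of $g$ at any $n-1$ of its members sum to at most $\operatorname{trace}g-\mu\le(n-1)\theta$. For $n=2$ this proves the lemma. For every $n$ it shows that $g\le\theta$ somewhere on $\Sigma$.

Let $n\ge3$. If $g\le\theta$ on all of $\Sigma$, we are done. Otherwise, since $\Sigma$ is a sphere of dimension $n-2\ge1$ and hence connected, there is $o\in\Sigma$ with $g(o)=\theta$.

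The vector $b-o$ lies in $o^\perp$ and has squared norm $n-1$. The set it defines in $o^\perp$ is $\Sigma\cap o^\perp$, on which $g\ge\mu$. The restriction of $g$ to $o^\perp$ has trace at most $(n-2)\theta+\mu$. Induction supplies the remaining $n-1$ vectors. □

**Proof of Lemma 3.2.** Put $B=GW$. We apply Lemma A.1 with $b=\mathbf 1_s$. The basis it provides forms an orthogonal matrix $O$ with $\mathbf 1_s^TO=\mathbf 1_s^T$. Part (1) follows by taking $g(o)=\|Bo\|^2$, $\mu=0$ and $\theta=\|B\|_F^2/(s-1)$.

For (2), let $e=\mathbf 1_s/s$, $P=I-e\mathbf 1_s^T$ and $a=\sqrt{1-1/s}$. Then

$$\theta:=\operatorname{res}_2(W)^2=\|Be\|^2+\|BP\|_F^2/s.$$

The function $\psi(x)=\|B(e+x)\|^2-\|Be\|^2$ is convex, and $\psi(0)=0$. Let $y$ minimize $\psi$ over the ball $\{x\perp\mathbf 1_s:\|x\|\le1/s\}$. Define

$$Z_0=(e+y)\mathbf 1_s^T+aP,\qquad g(o)=\|BZ_0o\|^2,\qquad \mu=\|Be\|^2+s\psi(y).$$

Clearly $\mathbf 1_s^TZ_0=\mathbf 1_s^T$.

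For $o\in\Sigma$ we have $\|Po\|=a$. Hence $Z_0o=e+x$, where $x=y+aPo$ satisfies $x\perp\mathbf 1_s$ and $\|x\|\le1/s+a^2=1$. By convexity and the choice of $y$,

$$\psi(x)\ge s\psi(x/s)\ge s\psi(y).$$

So $g\ge\mu$ on $\Sigma$. Since $P\mathbf 1_s=0$, we also have

$$\operatorname{trace}g=\|BZ_0\|_F^2=s\|B(e+y)\|^2+a^2\|BP\|_F^2=(s-1)\theta+\mu.$$

Lemma A.1 now gives $O$ such that $Z=Z_0O$ satisfies $\mathbf 1_s^TZ=\mathbf 1_s^T$ and $\operatorname{res}_\infty(WZ)^2\le\theta$.

It remains to bound $\operatorname{cond}(Z)=\operatorname{cond}(Z_0)$. Write $y=\|y\|u$ with a unit vector $u\perp\mathbf 1_s$. On the plane with orthonormal basis $\mathbf 1_s/\sqrt s,\,u$, the map $Z_0$ has the matrix

$$\begin{bmatrix}1&0\\ \sqrt s\,\|y\|&a\end{bmatrix},$$

and on the orthogonal complement it is $aI$. The second column of this block has norm $a$, so $a$ lies between the two singular values of the block. Thus $c=\operatorname{cond}(Z_0)$ is the condition number of the block. Dividing its squared Frobenius norm by its determinant gives

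$$c+\frac1c=\frac{1+s\|y\|^2+a^2}{a}\le\frac2a=c_s+\frac1{c_s}.$$

Hence $c\le c_s$. □

**Proof of Theorem 3.1.** *Lower bounds.* Let $B$ be any $k\times s$ matrix of rank $s$, with largest and smallest singular values $b_1$ and $b_s$. Let $P$ be the orthogonal projector onto its range. Then $BB^T=b_s^2P+R$ with $0\preceq R\preceq(b_1^2-b_s^2)I$.

By Lemma 2.1, $\nu_1<0\le\nu_2$, so $M\succeq\nu_1u_1u_1^T$. It follows that $\operatorname{trace}(MR)\ge\nu_1(b_1^2-b_s^2)$. Together with (F1), this gives

$$\operatorname{trace}(B^TMB)\ge b_1^2\nu_1+b_s^2(\nu_2+\cdots+\nu_s).$$

Consequently,

$$\operatorname{trace}(B^TMB)\le0\quad\Longrightarrow\quad\operatorname{cond}(B)\ge\kappa.\tag{A.1}$$

If $\operatorname{res}_2(W)\le\varepsilon$, then (A.1) applies to $B=W$. If $\operatorname{res}_\infty(W)\le\varepsilon$, every diagonal entry of $W^TMW$ is nonpositive, so (A.1) applies to $B=WD$ for every nonsingular diagonal $D$. This proves the lower bounds in all three parts.

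*Upper bounds.* By (3.2), the matrix $W_0=W(\varepsilon,\kappa)$ has $\operatorname{res}_2(W_0)\le\varepsilon$. This proves (1). Applying Lemma 3.2(2) to $W_0$ gives the upper bound in (2).

For (3), use (F2) to choose an orthogonal $O$ such that $O^TW_0^TMW_0O$ has constant diagonal. This diagonal is nonpositive, so the columns $y_\ell$ of $W_0O$ satisfy

$$\|Gy_\ell\|\le\varepsilon\,|\mathbf 1_k^Ty_\ell|.\tag{A.2}$$

Some column $y_j$ has nonzero sum, because $\mathbf 1_k^TW_0O\ne0$. If a column $y_\ell$ has zero sum, then $Gy_\ell=0$ by (A.2). Replace these two columns by $(y_j\pm y_\ell)/\sqrt2$. This orthogonal change preserves (A.2), and both new columns have nonzero sums. After finitely many steps all sums are nonzero.

Let $D$ be the diagonal matrix of these sums, and put $W=[y_1,\dots,y_s]D^{-1}$. Then $W$ is a weight matrix with $\operatorname{res}_\infty(W)\le\varepsilon$ and $\operatorname{cond}(WD)=\kappa$. If $\kappa=1$, its columns are orthogonal. Conversely, orthogonal columns give $\operatorname{cond}^*(W)=1$. Since $\kappa=1$ is equivalent to $\nu_1+\cdots+\nu_s\le0$, part (3) follows.

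*Sharpness of $c_s$.* Fix $1\le c'<c_s$, and first let $k=s$. Take a unit vector $u\perp\mathbf 1_s$ and $\delta>0$, and put

$$G=(\mathbf 1_s+\delta u)^T,\qquad \varepsilon^2=1+\delta^2/s.$$

Here $\rho=0$ and $\operatorname{res}_2(I)=\varepsilon$, so $\kappa=1$.

Suppose that a weight matrix $W$ has $\operatorname{res}_\infty(W)\le\varepsilon$ and $\operatorname{cond}(W)\le c'$. Put $x=W^Tu$. Since $GW=\mathbf 1_s^T+\delta x^T$, every entry of $x$ is at most $(\varepsilon-1)/\delta\le\delta/(2s)$. Hence

$$-\mathbf 1_s^Tx\ge\|x\|_1-\delta\ge\|x\|-\delta.$$

From $W^T\mathbf 1_s=\mathbf 1_s$ we get $\sigma_{\max}(W)\ge1$, and so $\|x\|\ge1/c'$. Applying (F3) to $W^T$ and the pair $\mathbf 1_s,u$ gives

$$\frac{1-c'\delta}{\sqrt s}\le\frac{|\mathbf 1_s^Tx|}{\sqrt s\,\|x\|}\le\frac{c'^2-1}{c'^2+1}<\frac{c_s^2-1}{c_s^2+1}=\frac1{\sqrt s}.$$

This is impossible for small $\delta$.

For $k>s$, fix such a $\delta$ and take $G_L=\operatorname{diag}(G,LI_r)$ with $L\ge\|G\|$. The matrix $[I_s,0]^T$ shows that again $\kappa=1$. Suppose that for arbitrarily large $L$ there is a weight matrix $W_L$ with residuals at most $\varepsilon$ and $\operatorname{cond}(W_L)\le c'$. The min–max principle gives

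$$\sigma_{\min}(W_L)\,\|G\|=\sigma_{\min}(W_L)\,\sigma_{r+1}(G_L)\le\|G_LW_L\|\le\sqrt s\,\varepsilon.$$

Also $\sigma_{\max}(W_L)\ge\sqrt{s/k}$, because $W_L^T\mathbf 1_k=\mathbf 1_s$. A subsequence therefore converges to a weight matrix with condition number at most $c'$. Its last $r$ rows vanish, and its top block contradicts the case $k=s$. □

**Proof of Theorem 5.1.** Below, $C$ denotes constants depending only on $d$, $c_0$ and $\Lambda$, and $h$ is small in terms of these quantities. Let $J$ be the Jacobian of $f$ at $\tau_i$.

The quantity $\partial_a\partial_bf\cdot\partial_cf$ is symmetric in $a,b$. Differentiating the isometry condition shows that it is antisymmetric in $b,c$, so it vanishes. Put $G_t=J^TG$ and $G_n=G-JG_t$. Taylor's formula then gives

$$\|G_t-F\|_F\le C\sqrt k\,h^3,\qquad \|G_n\|_F\le C\sqrt k\,h^2,\qquad A=G_t^TG_t+G_n^TG_n.\tag{A.3}$$

Since $JG_t$ has rank at most $d$, we have $\eta_+\le\|G_n\|_F^2\le Ckh^4$.

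Let $\bar\tau=F\mathbf 1_k/k$ and

$$w_0=\mathbf 1_k/k-F_c^T(F_cF_c^T)^{-1}\bar\tau.$$

Then $\mathbf 1_k^Tw_0=1$ and $Fw_0=0$, and (5.1) gives $\|w_0\|^2\le(1+c_0^{-2})/k$. Hence $\|Gw_0\|=\|(G-JF)w_0\|\le Ch^2$, and

$$\operatorname{res}_2(W)^2\le\varepsilon^2\le\|Gw_0\|^2+\eta_+\|w_0\|^2\le Ch^4.$$

Let $y$ be a unit vector in $\mathcal S=\operatorname{span}(u_1,\dots,u_s)$. Since $|\nu_j|\le\eta_+$ for $j\le s$, we have $\|Ay\|\le\eta_++k\varepsilon^2\le Ckh^4$. By (A.3), also $\|G_t^TG_ty\|\le Ckh^4$.

Now $\sigma_d(F)\ge\sigma_d(F_c)\ge c_0\sqrt k\,h$, and so $\sigma_d(G_t)\ge c_0\sqrt k\,h/2$. Therefore $\|G_ty\|\le C\sqrt k\,h^3$, and (A.3) gives

$$\|Fy\|\le C\sqrt k\,h^3.\tag{A.4}$$

The distance from $y$ to $\ker F$ is at most $\|Fy\|/\sigma_d(F)\le Ch^2$. The spaces $\mathcal S$ and $\ker F$ both have dimension $s$, so their orthogonal projectors differ by at most $Ch^2$ in norm. The projection of $\mathbf 1_k$ onto $\ker F$ has norm at least $1/\|w_0\|$. Since $K=1$, its projection onto $\mathcal S$ has norm $\|v\|$. Thus

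$$\sqrt k\ge\|v\|\ge\sqrt k\left((1+c_0^{-2})^{-1/2}-Ch^2\right).$$

As $2/(d+2)\le s/k\le1$, the bounds on $\beta=\sqrt s/\|v\|$ follow. Finally, $FW$ has $d$ rows, so (A.4) gives

$$\|FW\|_F^2\le d\|FW\|^2\le C\beta^2kh^6\le Csh^6.\qquad\square$$

**Proof of Theorem 6.1.** Let $\omega$ be the numerator of the bound. Every vector in $\operatorname{span}(\tilde W)$ has the form $z=\Gamma y$ with $y\in\operatorname{span}(u_1,\dots,u_s)$. By Lemma 2.1, $\|My\|\le\omega\|y\|$. Put

$$g=\bar X^T\bar Xz,\qquad g'=\begin{bmatrix}-\varepsilon^2\mathbf 1_k^Ty\\ My\end{bmatrix}.$$

Then $\Gamma^Tg=Ay=\Gamma^Tg'$. The kernel of $\Gamma^T$ is spanned by $\mathbf 1_{k+1}$, and $g\perp\mathbf 1_{k+1}$. So $g$ is the orthogonal projection of $g'$ onto $\mathbf 1_{k+1}^\perp$, and

$$\|g\|\le\|g'\|\le\omega\sqrt{(\mathbf 1_k^Ty)^2+\|y\|^2}=\omega\|z\|.$$

On the other hand, $\|g\|\ge\|V^Tg\|\ge\sigma_d^2(\bar X)\|V^Tz\|$. Since $z\perp\mathbf 1_{k+1}$, its distance from $\mathcal L$ is $\|V^Tz\|$. Both spaces have dimension $s$, so maximizing over unit vectors $z$ proves the bound. □
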